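# Coverage versus fairness when sets are small: tight bounds in terms of the frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fair maximum coverage, exactly $k$ sets must be chosen so that they cover equally many elements of each of $\chi$ colors and as much weight as possible. Suppose that every element lies in at most $f\ge2$ sets. Asudeh, Berger-Wolf, DasGupta and Sidiropoulos cover a fraction $\varrho(f)=1-(1-1/f)^f$ of the optimum in expectation. Their bounds on the ratio between two colors are $O(f)$, $O(f^2)$ or larger, depending on the instance. They asked whether the factor $f$ can be removed.

We consider feasible instances that either have constantly many colors or are *light*. In a light instance, the optimum covers a sufficiently large multiple of $\log(2\chi)$ times as many elements of each color as any single set does. For these instances we give a randomized polynomial-time algorithm that selects exactly $k$ sets. Up to factors $1\pm\varepsilon$, it attains coverage $\varrho(f)$ with ratio $f/\varrho(f)<1.582f$. It also attains ratio $f$ with an explicit coverage $\alpha_f>1/2$.

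For weighted light instances with an unbounded number of colors, we prove matching lower bounds assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$. For every $f\ge 2$, the ratio $f$ is optimal, and so is the coverage $\alpha_f$ at that ratio. As $f\to\infty$, our trade-off is optimal for every coverage between $1/2$ and $1-1/e$.

## 1 Introduction

We determine how much fairness has to be given up for a prescribed amount of coverage. As an illustration, take a graph with colored, weighted edges. We must pick exactly $k$ nodes that touch equally many edges of every color, and we want the touched edges to be as heavy as possible. Assume that such a choice exists. Assume also that no node touches more than a $c/\log(2\chi)$ fraction of the optimal number of edges of any color, where $c$ is a small constant.

Our algorithm finds $k$ nodes that collect $73.9\%$ of the optimal weight and keep all colors within a factor $2+\varepsilon$ of each other. It can also collect almost $75\%$ with the factor $32/(9\sqrt3)+\varepsilon\approx2.053$. If loops, parallel edges and arbitrarily many colors are allowed, both factors are best possible unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

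Graphs are the case $f=2$ of the framework of Asudeh et al. [2]. We strengthen their main theorem for general $f$ and prove that the remaining loss is unavoidable.

## 2 Notations and definitions

An instance of *fair maximum coverage* (FMC) consists of $n$ elements with weights $w(u)\ge0$, a partition of the elements into color classes $C_1,\dots,C_\chi$, non-empty sets $S_1,\dots,S_m$, and an integer $k\ge1$. For a selection of sets, $p_i$ is the number of covered elements of color $i$. A selection is *valid* if it consists of exactly $k$ distinct sets and $p_1=\dots=p_\chi$. As in [2], guarantees refer to instances that have a valid selection.

- $\mathsf{OPT}$ is the largest weight covered by a valid selection. $\mathsf{OPT}_\#$ is the largest number of elements covered by a valid selection of that weight.
- Every element lies in at most $f$ sets, where $f\ge2$.
- $a=\max_j|S_j|$ and $b=\max_{i,j}|S_j\cap C_i|\le a$.
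- An instance is **$C$-light** if $\mathsf{OPT}_\#\ge C\,b\,\chi\ln(2\chi)$.
- An **$(\alpha,R)$-approximation** is a selection of exactly $k$ sets that covers weight at least $\alpha\,\mathsf{OPT}$ and has $p_i\le R\,p_j$ for all $i,j$. We call $\alpha$ the *coverage* and $R$ the *ratio*.

We write $x_+=\max\{x,0\}$ and
$$\varrho(f)=1-\Big(1-\frac1f\Big)^f,\qquad \kappa_f=\Big(\frac{f-1}{2f-1}\Big)^{2-1/f},\qquad \alpha_f=\frac12+\sqrt{\frac14-\kappa_f}.$$
The function $(1-1/x)^x$ increases for $x\geq 1$, and $\kappa_f$ is its value at $2-1/f$. Hence $\kappa_f<1/4$, and $\alpha_f$ decreases to $1/2$. Note that $\alpha_f(1-\alpha_f)=\kappa_f$. For example, $\alpha_2\approx0.7399$ and $\alpha_3\approx0.681$.

For $\mu\in[\frac12,1]$ and $r\in\{0,\dots,f\}$, put $\theta_r=1-r/f$ and
$$q_r(\mu)=\mu^{\theta_r}\Big(\frac{r-1+\theta_r/\mu}{r+\theta_r}\Big)^{r+\theta_r},\qquad \lambda_f(\mu)=1-\max_{r}q_r(\mu),\qquad \lambda_\infty(\mu)=1-\mu e^{1/\mu-2}.$$
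On $[\frac12,1]$, the function $\lambda_\infty$ increases strictly from $1/2$ to $1-1/e$. We define
$$\Gamma(\alpha)=\lambda_\infty^{-1}(\alpha)/\alpha .$$
This function is continuous, with $\Gamma(1/2)=1$ and $\Gamma(1-1/e)=e/(e-1)$.

## 3 Review of earlier work

**Fair maximum coverage.** The closest work is [2], whose results for general FMC appear in Table 1. We know of no later improvement of them. That paper also discusses a gap of $f$ for its linear programs and asks whether stronger relaxations, such as semidefinite ones, reduce it.

**Coverage without colors.** Coverage $\varrho(f)$ is attainable by pipage rounding [1]. For unrestricted $f$, exceeding $1-1/e$ by a constant is NP-hard [8].

**Lower bounds for each color.** Chekuri, Vondrák and Zenklusen [6] approximate constantly many monotone submodular objectives simultaneously within $1-1/e-\varepsilon$. Minimum-cost versions are studied in [3, 5] and parameterized versions in [13]. These results bound the coverage of each color from below. FMC also needs upper bounds, and these are the source of the factor $f$. Fair set cover [7] is a different problem, in which the sets carry the colors.

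## 4 Summary of our results

### 4.1 Hardness results

On light instances with unboundedly many colors, no ratio below $f$ is attainable, whatever the coverage, unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem 1). Thus no efficiently roundable relaxation removes the factor $f$, which answers the question of [2]. The same theorem shows that coverage above $\alpha_f$ forces a ratio above $f$. For two colors, we obtain the threshold $f$ under the Small Set Expansion Hypothesis (Proposition 1).

### 4.2 Algorithmic results

Our main result is Theorem 2. Table 1 lists its principal cases.

| source | coverage | ratio | restrictions |
|---|---|---|---|
| [2], Thm. 1(d)(i) | $\varrho(f)$, expected | $O(f)$ | $\mathsf{OPT}_\#=\Omega(\chi\sqrt n\log\chi)$; but see Remark 2 |
| [2], Thm. 1(d)(ii) | $\varrho(f)$, expected | $O(f^2)$ | $\mathsf{OPT}_\#$ is $\Omega(a\chi\log\chi)$ and $O(\chi\sqrt{n\log\chi})$ |
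| [2], Thm. 1(d)(iii) | $\varrho(f)$, expected | $O(f^2\sqrt{a\chi\mathsf{OPT}_\#})$ | $\chi=O(\max\{1,\frac{\log n}{\log m}\})$ |
| [2], Thm. 3 | $1/f$ | $O(f^2+\chi^2f)$ | up to $k+\chi-1$ sets |
| Corollary 1(a) | $\varrho(f)$ | $f/\varrho(f)<1.582f$ | light, or $\chi=O(1)$ |
| Corollary 1(b) | $\alpha_f$ | $f$ | light, or $\chi=O(1)$ |
| Corollary 1(c) | $\alpha\in[\frac12,1-\frac1e]$ | $\Gamma(\alpha)f$ | light, or $\chi=O(1)$ |
| Corollary 1(d) | $\alpha\in[\alpha_2,\frac34]$ | $\frac{2\kappa_2}{\alpha(1-\alpha)}$ | $f=2$; light, or $\chi=O(1)$ |

*Table 1. In the last four rows, factors $1\pm\varepsilon$ are omitted, and both guarantees hold simultaneously with high probability.*

### 4.3 Remarks on the techniques

**Reshaping the fractional solution.** We use the linear program of [2]. Sampling sets with their fractional values can multiply one color by $f$ and another by $\varrho(f)$. We instead sample with probabilities derived from the function $1-(1-\mu fy)_+^{1/f}$, for which the two extremes differ by a factor of only $f$. Non-linear rounding functions were used for MAX SAT by Goemans and Williamson [11]. The present function, its truncation and its exact analysis are our main algorithmic contribution. Corollary 1(a) alone needs no reshaping.

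**Two nested samples.** Dependent rounding fixes the number of sets, but it need not preserve our upper bounds. We therefore place the output between two nested samples, each with independent coordinates. Guessing the large sets and then applying concentration is a standard step; see [3, 6].

**Colors as local constraints.** Our reduction starts from the hypergraph coloring theorem of Guruswami and Lee [12]. It introduces colors for the individual hyperedges. Their upper bounds force every selection to obey, almost everywhere, the same function that the algorithm uses.

## 5 Organization of the paper

Section 6 states the lower bounds, which are proved in the appendix. Section 7 states the main theorem and proves it in four steps. Section 8 lists open questions.

## 6 Computational hardness of improving the trade-off

In this section, *hard* means the following. A randomized polynomial-time algorithm with success probability $2/3$ would imply $\mathsf{NP}\subseteq\mathsf{BPP}$, and a deterministic one would imply $\mathsf P=\mathsf{NP}$.

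**Theorem 1.** *Fix any $C\ge1$. Consider $C$-light instances with frequency at most $f$, weights in $\{0,1\}$, and $\chi$ part of the input. Finding an $(\alpha,R)$-approximation is hard for the following constants.*

**(a)** *$f\ge2$, $\alpha=0$ and $R<f$.*

**(b)** *$f\ge2$, $\alpha_f<\alpha<1$ and $R<\dfrac{f\kappa_f}{\alpha(1-\alpha)}$. This bound exceeds $f$.*

**(c)** *$\frac12<\alpha\le1-\frac1e$ and $R=\gamma f$, where $\gamma<\Gamma(\alpha)$ and $f\ge f_0(\alpha,\gamma)$.*

**Proposition 1.** *Assume the Small Set Expansion Hypothesis. For all constants $f\ge2$ and $R<f$, finding a $(0,R)$-approximation is hard on unweighted instances with two colors and frequency at most $f$.*

## 7 An LP-relaxation based algorithm with reshaped probabilities

**Theorem 2.** *Let $0<\varepsilon\le1$, $\mu\in[\frac12,1]$ and $\lambda=\lambda_f(\mu)$. There is a randomized algorithm that, given a feasible instance, returns a*
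$$\Big((1-\varepsilon)\lambda,\ (1+\varepsilon)\frac{\mu}{\lambda}f\Big)\text{-approximation}$$
*with probability at least $1-e^{-n}$. Its running time is as follows.*

**(a)** *On $C$-light instances, for a suitable $C=O(\varepsilon^{-2}\log(2/\varepsilon))$, it is polynomial in the input size and $1/\varepsilon$.*

**(b)** *On arbitrary instances, it is larger by a factor $m^{O(\varepsilon^{-2}\chi\log(2\chi/\varepsilon))}$. In particular, it is polynomial for fixed $\chi$ and $\varepsilon$.*

**Corollary 1.** *With the running times of Theorem 2, and up to factors $1\pm\varepsilon$, the following pairs of coverage and ratio are attainable.*

**(a)** *$(\varrho(f),\,f/\varrho(f))$.*

**(b)** *$(\alpha_f,\,f)$.*

**(c)** *$(\alpha,\,\Gamma(\alpha)f)$ for $\frac12\le\alpha\le1-\frac1e$.*

**(d)** *$\big(\alpha,\,\frac{2\kappa_2}{\alpha(1-\alpha)}\big)$ for $f=2$ and $\alpha_2\le\alpha\le\frac34$.*

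On light instances, Theorem 1 matches (b) for every $f$ and matches (d) throughout its range. It matches (a) and (c) as $f\to\infty$.

**Remark 1.** Lightness includes range (ii) of [2] when the hidden constant is large enough. It likewise includes range (i) when $b=O(\sqrt n)$. Theorem 2(b) includes range (iii) for constant $\chi$. For growing $\chi$, its time is polynomial when $\chi\log\chi=O(\log n/\log m)$, which is slightly narrower than (iii). Our coverage loses a factor $1-\varepsilon$, but it holds with high probability rather than in expectation.

**Remark 2.** No finite ratio can hold on all of range (i) unless $\mathsf{NP}\subseteq\mathsf{BPP}$, so that part of [2, Theorem 1] needs a further assumption. To see this, take the instances of [2, Lemma 1(c)]. They have disjoint sets, $3\chi$ elements and $k=\chi/3$. Any $k$ sets that meet all colors solve an instance of Exact Cover by 3-Sets. Replace every element by $\chi^2$ copies. Then $n=3\chi^3$, and feasible instances have $\mathsf{OPT}_\#=\chi^3\gg\chi\sqrt n\log\chi$. The martingale argument in [2] uses differences of at most $1$, whereas one set can change $p_i$ by $b$.

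### 7.1 The values of $\lambda_f$

Corollary 1 follows from Theorem 2 and the next lemma.

**Lemma 1.**

1. *$\frac12\le\lambda_\infty(\mu)\le\lambda_f(\mu)\le\mu$.*
2. *$\lambda_f(1)=\varrho(f)$.*
3. *$\lambda_f(\alpha_f)=\alpha_f$.*
4. *$\lambda_2(\kappa_2/(1-\alpha))=\alpha$ for $\alpha_2\le\alpha\le\frac34$.*

**Proof.** Substitution gives $q_0=1-\mu$ and $q_1=\kappa_f/\mu$.

(1) The value of $q_0$ gives $\lambda_f\le\mu$. From $1+x\le e^x$ and $\ln\mu+1/\mu-1\ge0$ we get
$$q_r\le\exp\big(\theta_r(\ln\mu+1/\mu-1)-1\big)\le\mu e^{1/\mu-2}.$$

(2) For $\mu=1$ we have $q_r=(1-1/x)^x$ with $x=r+\theta_r\in[1,f]$. This is largest at $r=f$.

(3) For $\mu=\alpha_f$ we have $q_0=q_1=1-\alpha_f$. Regard $r$ as a real variable in $[0,f]$. Both $X=r+\theta_r$ and $Y=r-1+\theta_r/\mu$ are positive affine functions of $r$. The function $X\ln(Y/X)$ is jointly concave, so $\ln q_r=\theta_r\ln\mu+X\ln(Y/X)$ is concave in $r$. It has equal values at $0$ and $1$. Hence $q_r\le q_1$ for $r\ge1$.

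(4) Let $\mu=\kappa_2/(1-\alpha)\le 4\kappa_2<1$. Since $\alpha(1-\alpha)\le\kappa_2$, we have $\mu\ge\alpha$. Thus $q_1=1-\alpha$ is at least both $q_0=1-\mu$ and $q_2=1/4$. ∎

### 7.2 Reshaping a fractional solution

Define the non-decreasing functions
$$g_\nu(y)=1-(1-\nu fy)_+^{1/f},\qquad \varphi(y)=\min\{y,\,g_\mu(y)\}.$$
Sampling with probabilities $g_\mu(y)$ gives ratio $f$, but it may use too many sets. The truncation $\varphi$ never does. The next lemma bounds the cost of truncating.

**Lemma 2.** *If $y_1,\dots,y_f\in[0,1]$ and $0\le x\le\min\{1,\sum_jy_j\}$, then*
$$\prod_j(1-\varphi(y_j))\le1-\lambda x .$$

**Proof.** Decreasing the $y_j$ can only increase the product, so assume $\sum_jy_j=x$. Let $r$ be the number of indices with $\varphi(y_j)=y_j$, and let $s$ be the sum of those $y_j$. Put $t=x-s$ and $\theta=\theta_r$. Every other index has $1-\varphi(y_j)=(1-\mu fy_j)^{1/f}>0$. The AM–GM inequality, applied within each of the two groups, gives
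$$\prod_j(1-\varphi(y_j))\le A^rB^\theta,\qquad A=1-\frac sr,\quad B=1-\frac{\mu t}{\theta}.$$
A factor with exponent $0$ is omitted.

*Case 1: $x\le1/\mu-1$.* We have $A^r\le e^{-s}\le1/(1+s)$ and $B^\theta\le1-\mu t$. Moreover,
$$(1+s)(1-\mu x)-(1-\mu t)=s(1-\mu-\mu x)\ge0 .$$
Therefore $A^rB^\theta\le1-\mu x\le1-\lambda x$.

*Case 2: $x>1/\mu-1$.* Then $x\in[x_0,1]$, where $x_0=\theta(1/\mu-1)$. Weighted AM–GM for $A$ and $B/\mu$ gives
$$A^rB^\theta\le H(x):=\mu^\theta\Big(\frac{r+\theta/\mu-x}{r+\theta}\Big)^{r+\theta}.$$
Since $r+\theta\ge1$, the function $H$ is convex on $[x_0,1]$. At the two endpoints,
$$H(x_0)=\mu^\theta\le1-\theta(1-\mu)=1-\mu x_0\le1-\lambda x_0,\qquad H(1)=q_r(\mu)\le1-\lambda .$$
So $H(x)\le1-\lambda x$ on the whole interval. ∎

We now restore the number of sets to exactly $k$. Let $R^*=\mu f/\lambda$.

**Lemma 3.** *Let $y\in[0,1]^m$ have sum $k$. There are $\ell\ge\lambda$ and $z\in[0,1]^m$ with sum $k$ such that $z_j=y_j$ whenever $y_j\in\{0,1\}$, and the following holds. If $|J|\le f$ and $\max_{j\in J}y_j\le x\le\min\{1,\sum_{j\in J}y_j\}$, then*
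$$\ell x\ \le\ 1-\prod_{j\in J}(1-z_j)\ \le\ R^*\ell x .$$

**Proof.** Pad $J$ with zero coordinates so that $|J|=f$. For $0<\nu\le1$ we claim that
$$\nu x\ \le\ 1-\prod_{j\in J}(1-g_\nu(y_j))\ \le\ \nu fx. \tag{1}$$
Each factor is at least $(1-\nu fx)_+^{1/f}$, which gives the upper bound. The lower bound is trivial if some factor vanishes. Otherwise AM–GM bounds the product by $1-\nu\sum_{j\in J}y_j\le1-\nu x$.

Suppose first that $\sum_{j=1}^m g_\mu(y_j)\ge k$. Since $\sum_j\varphi(y_j)\le k$, some point $z$ on the segment from $(\varphi(y_j))_j$ to $(g_\mu(y_j))_j$ has sum $k$. Take $\ell=\lambda$. Lemma 2 gives the lower bound, and (1) gives the upper bound.

Suppose instead that $\sum_jg_\mu(y_j)<k$. Bernoulli's inequality gives $g_1(y)\ge y$. Hence $\sum_jg_\nu(y_j)=k$ for some $\nu\in(\mu,1]$. Take $z_j=g_\nu(y_j)$ and $\ell=\nu$. The claim follows from (1), since $\nu\ge\lambda$ and $R^*\ge f$.

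Finally, all the functions used fix $0$ and $1$, because $\mu f\ge1$. ∎

In both cases $z$ lies on a coordinatewise monotone path, so bisection finds it to exponential accuracy in polynomial time. This changes the sampling distribution below by an exponentially small amount. The slack in our constants absorbs that error, and we treat $z$ as exact.

### 7.3 Preprocessing and the LP-relaxation

Put
$$\eta=\frac{\varepsilon}{10},\qquad \beta=\frac{\eta^2}{8\ln(40\chi/\eta^2)},\qquad T=\frac{\mathsf{OPT}_\#}{\chi}.$$
Fix an optimal selection $O$ that covers $T$ elements of each color. Let $\omega\le\mathsf{OPT}$ be the largest weight of a set in $O$. We guess $T$ and $\omega$, for which there are at most $nm$ choices.

Given $G\subseteq O$, call a set *small* if it has at most $\beta T$ elements of each color outside $\bigcup G$. We need a family $G$ such that
$$\text{all sets of }O\setminus G\text{ are small, and } k-|G|\ge1/\beta. \tag{2}$$

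- For part (a), choose $C$ so that $C\ln(2\chi)\ge1/\beta$ for all $\chi$. Then $b\le\beta T$ and $T\le kb$, so $G=\emptyset$ works.
- For part (b), solve the instance by enumeration if $k<(\chi+1)/\beta$. Otherwise, start from $G=\emptyset$ and repeatedly add a set of $O$ that is not small. Each step covers more than $\beta T$ new elements out of $\chi T$. The process ends with $|G|\le\chi/\beta$, so (2) holds. The algorithm tries all families of at most this size.

Delete the sets that are not small or have weight above $\omega$. All of $O$ survives. On the remaining sets, solve
$$\begin{aligned}
\text{maximize }\ &\textstyle\sum_u w(u)x_u\\
\text{subject to }\ &\textstyle x_u\le\sum_{j:\,u\in S_j}y_j &&\text{for all } u,\\
&x_u\ge y_j&&\text{for } u\in S_j,\\
&\textstyle\sum_{u\in C_i}x_u=T&&\text{for all } i,\\
&y_j=1&&\text{for } S_j\in G,\\
&\textstyle\sum_jy_j=k,\quad 0\le x_u,y_j\le1 .
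\end{aligned}$$
The optimum is at least $\mathsf{OPT}$. Apply Lemma 3 to an optimal $y$ to get $z$ and $\ell$.

Let $F_i(z)$ and $F_w(z)$ denote the expectations of $p_i$ and of the covered weight when each $S_j$ is chosen independently with probability $z_j$. Summing the bounds of Lemma 3 over the elements gives
$$T/2\le\ell T\le F_i(z)\le R^*\ell T,\qquad F_w(z)\ge\lambda\,\mathsf{OPT}. \tag{3}$$

### 7.4 Selecting exactly $k$ sets

**Fact 1** ([4], Corollary 3.7 and Theorem 6.12). *Let $Z\ge0$ be a function of independent random variables. Suppose there are functions $Z_j$, not depending on the $j$-th variable, with $0\le Z-Z_j\le1$ and $\sum_j(Z-Z_j)\le Z$. Then $\operatorname{Var}Z\le\mathbb EZ$, and for $t>0$,*
$$\Pr[Z\ge\mathbb EZ+t]\le e^{-t^2/(2\mathbb EZ+2t/3)},\qquad \Pr[Z\le\mathbb EZ-t]\le e^{-t^2/(2\mathbb EZ)}.$$

The fact applies to sums of independent indicators. For an independent sample that always contains $G$, it also applies to $p_i/(\beta T)$ and to the covered weight divided by $\omega$. Indeed, let $Z_j$ be the value after removing $S_j\notin G$. Each covered element is lost in at most one such removal.

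**The two samples.** Let $z_j^-=1$ for $S_j\in G$, and $z_j^-=(1-\eta)z_j$ otherwise. Let $z_j^+=\min\{1,(1+\eta)z_j\}$. Draw independent uniform $\xi_j\in[0,1]$, and put $X^\pm=\{S_j:\xi_j\le z_j^\pm\}$. Then $G\subseteq X^-\subseteq X^+$.

Let $F$ be any of the functions $F_i,F_w$. It is monotone. It also satisfies $F(\tau z')\ge\tau F(z')$ for $\tau\in[0,1]$, as one sees by keeping each sampled set with probability $\tau$. Consequently,
$$F(z^-)\ge(1-\eta)F(z),\qquad F(z)\le F(z^+)\le(1+\eta)F(z). \tag{4}$$

**Four likely events.**

1. *$|X^-|\le k$.* The count $|X^-\setminus G|$ has mean $(1-\eta)(k-|G|)$. By (2), the event fails with probability at most $e^{-\eta^2/(6\beta)}$.
2. *$|X^+|\ge k-d$, where $d=\eta/\beta$.* Let $v$ be the sum of the $z_j$ with $z_j^+<1$. At least $k-v$ indices have $z_j^+=1$. The number of other sets in $X^+$ has mean $(1+\eta)v$, and the event can fail only if this number is below $v-d$. This is impossible for $v=0$. Otherwise its probability is at most $\exp(-(\eta v+d)^2/(4v))\le e^{-\eta d}=e^{-\eta^2/\beta}$.
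3. *$p_i(X^-)\ge(1-\eta)F_i(z^-)$ for all $i$.* Since $F_i(z^-)\ge T/4$, each color fails with probability at most $e^{-\eta^2/(8\beta)}$.
4. *$p_i(X^+)\le(1+\eta)F_i(z^+)$ for all $i$.* Since $F_i(z^+)\ge T/2$, each color fails with probability at most $e^{-\eta^2/(6\beta)}$.

The total failure probability is at most $4\chi e^{-\eta^2/(8\beta)}=\eta^2/10$.

**The weight.** If $\mathsf{OPT}=0$, the weight guarantee is automatic. Otherwise let $W$ be the weight covered by $X^-$. By (3) and (4), $\mathbb EW\ge\mathsf{OPT}/4\ge\omega/4$. Fact 1 gives $\operatorname{Var}W\le\omega\,\mathbb EW\le4(\mathbb EW)^2$. By the Paley–Zygmund inequality,
$$\Pr[W\ge(1-\eta)\mathbb EW]\ge\eta^2/5 .$$
Hence this event and the four above hold together with probability at least $\eta^2/10$.

**The output.** Start from $X^-$ and add sets of $X^+$ until there are $k$ sets. If $X^+$ runs out, add arbitrary surviving sets. Call the result $X$.

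Suppose that all five events hold. Then at most $\eta/\beta$ arbitrary sets are added. They are small, so they contribute at most $\eta T\le2\eta F_i(z)$ new elements of color $i$. Thus
$$(1-\eta)^2F_i(z)\ \le\ p_i(X)\ \le\ \big((1+\eta)^2+2\eta\big)F_i(z).$$
By (3), the ratio is at most $\big(1+6\eta/(1-\eta)^2\big)R^*\le(1+0.75\varepsilon)R^*$. The covered weight is at least $(1-\eta)^2\lambda\,\mathsf{OPT}\ge(1-\varepsilon)\lambda\,\mathsf{OPT}$.

For every guess whose linear program is feasible, repeat the sampling $\lceil20n/\eta^2\rceil$ times. Return the heaviest outcome that has exactly $k$ sets and ratio at most $(1+\varepsilon)R^*$. The correct guess produces a suitable outcome with probability at least $1-e^{-n}$. This proves Theorem 2. ∎

## 8 Conclusion and open problems

For light instances, and assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, we have determined the best ratio and the best coverage at that ratio. We have also determined the limiting trade-off for large $f$. Two questions remain.

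**The exact curve for $f\ge3$.** Is Theorem 2 optimal for every fixed $f$ and every coverage strictly between $\alpha_f$ and $\varrho(f)$?

**Few colors.** Parts (b) and (c) of Theorem 1 use many colors. For constant $\chi$, can coverage $1-1/e$ be combined with ratio $(1+\varepsilon)f$?

## Appendix A. Proof of Theorem 1

### A.1 Two ingredients

**Fact 2** (Guruswami and Lee [12]). *For all integers $K,Q\ge2$ and every $\delta>0$, there is a polynomial-time reduction from 3SAT to $QK$-uniform hypergraphs $(V,E)$ with the following properties.*

- *If the formula is satisfiable, some labeling $V\to\mathbb Z_K$ uses every label at least $Q-1$ times in every hyperedge.*
- *Otherwise, every set of at least $\delta|V|$ vertices contains a hyperedge.*

We take $K$ disjoint copies of the hypergraph and shift the labeling by $c$ in copy $c$. Both properties are preserved, and each label is now used exactly $|V|/K$ times.

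Let $\psi$ be a continuous, convex, non-increasing function on $[0,\infty)$. Call $(r,\psi)$ a *profile* if there is a polynomial-time map from formulas to *inner systems* of the following kind. An inner system has $n_0$ elements, non-empty sets, frequency at most $r$, and an integer $k_0\ge1$.

- If the formula is satisfiable, some $k_0$ sets cover all elements.
- Otherwise, for every $t\ge0$, any $tk_0$ sets leave at least a fraction $\psi(t)$ of the elements uncovered.

A single set with a single element shows that $(1,\,1-t)$ is a profile. The next lemma is essentially due to Feige [8]; see also [9]. We include the argument because we need its frequency bound.

**Lemma 4.** *For every $\zeta\in(0,1)$ there is an $r$ such that $(r,\,e^{-t}-\zeta)$ is a profile.*

**Proof.** We use Label Cover, whose hardness follows from the PCP theorem and [15]. For every $\delta>0$, formulas reduce to biregular bipartite graphs with constant-size alphabets $\Sigma$ on the left and $\Sigma'$ on the right, and with maps $\pi_{uv}:\Sigma\to\Sigma'$ on the edges. For satisfiable formulas, some labeling satisfies all edges. For the others, no labeling satisfies more than a fraction $\delta$.

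Fix an integer $q\ge 2$. The elements are the tuples $(v,u_1,\dots,u_q,x)$, where $u_1,\dots,u_q$ are neighbors of the right vertex $v$ and $x\in[q]^{\Sigma'}$. There is a set $(u,\sigma)$ for each left vertex $u$ and each $\sigma\in\Sigma$. It contains a tuple if $u=u_i$ and $x(\pi_{uv}(\sigma))=i$ for some $i$. The frequency is at most $r=q|\Sigma|$. Let $k_0$ be the number of left vertices. A satisfying labeling gives a cover by $k_0$ sets.

In the unsatisfiable case, a selection of $tk_0$ sets gives lists $L_u\subseteq\Sigma$ of average size $t$. Pick $(v,u_1,\dots,u_q)$ uniformly. If the $q$ projected lists $\pi_{u_iv}(L_{u_i})$ are disjoint, a random $x$ is uncovered with probability at least $(1-1/q)^{\sum_i|L_{u_i}|}$.

Some list has more than $\Lambda$ entries with probability at most $qt/\Lambda$. For fixed $i\ne i'$, the probability that both lists have at most $\Lambda$ entries and their projections meet is at most $\Lambda^2\delta$. Otherwise we could label each $u$ randomly from $L_u$, label each $v$ by projecting a random entry of a random neighbor's list, and satisfy more than a fraction $\delta$ of the edges in expectation.

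By Jensen's inequality, the uncovered fraction is therefore at least
$$(1-1/q)^{qt}-qt/\Lambda-q^2\Lambda^2\delta .$$
Choose $q$, then $\Lambda$, then $\delta$ so that this is at least $e^{-t}-\zeta$ for all $t\le\ln(1/\zeta)$. For larger $t$ there is nothing to prove. ∎

### A.2 The reduction

**Lemma 5.** *Fix $f\ge2$, $C\ge1$ and $\eta\in(0,1)$. Fix a profile $(r,\psi)$ with $r<f$ and a rational $s\in(0,1)$, or else let $r=s=0$ and $\psi\equiv1$. Put*
$$y=\frac{1-s}{f-r},\qquad \theta=1-\frac rf .$$
*In polynomial time, a formula can be mapped to an integer $T$ and an FMC instance of frequency at most $f$ with the following properties. Color 1 consists of $T$ elements of weight $1$, and all other elements have weight $0$.*

- *If the formula is satisfiable, the instance is feasible and $C$-light, and $\mathsf{OPT}=T$.*
- *Otherwise, for every selection of $k$ sets, the numbers $P=p_1/T$ and $U=\max_ip_i/T$ satisfy*
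$$P\le1-\psi(s+\eta)\,\big(1-(1+\eta)yU\big)_+^{\theta}+\eta. \tag{5}$$
*If $r=0$, they also satisfy $U\ge1/3$.*

**Proof.** Choose $K\ge2$ such that $sK$ and $yK$ are integers. Partition $\mathbb Z_K$ into a part $I_0$ of size $sK$ and parts $I_1,\dots,I_{f-r}$ of size $yK$. Choose an integer $Q\ge\max\{2,1/(\eta y)\}$ and set
$$D=yKQ+K\le(1+\eta)yKQ .$$
From the given formula, construct both the hypergraph $(V,E)$, with $\delta=\eta/f$, and the inner system. If $r=0$, use an inner system with one element, no sets, and $k_0=1$.

*Blocks.* The sets of our instance are grouped into blocks:

- a block $A_{v,\sigma}$ of $M'$ sets for each $v\in V$ and each inner set $\sigma$;
- a block $B_{v,j}$ of $M$ sets for each $v\in V$ and $1\le j\le f-r$;
- $D$ *padding blocks* of $M$ sets for each pair $(e,j)$ with $e\in E$ and $1\le j\le f-r$;
- *reserve blocks* $Z_0,\dots,Z_{3N}$ of $M$ sets, where $N$ is the total number of $B$-blocks and padding blocks.

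There will be $\chi=2+(f-r)|E|$ colors. The remaining parameters are
$$M=2\lceil C\rceil(K+1)f\chi,\qquad M'=\lceil(2N+1)M/\eta\rceil,$$
$$T=3ND|V|n_0(MM')^f,\qquad k=s|V|k_0M'+(2N+1)M .$$
All of them are polynomially bounded.

*Bundles.* Take a sequence of at most $f$ blocks, with repetitions allowed. A *bundle of mass $\tau$* on this sequence consists of $\tau T$ new elements, divided equally among the tuples in the Cartesian product of the blocks. Each element belongs to exactly the sets named in its tuple. Our choice of $T$ makes all the required counts integers. If a fraction $z(Y)$ of each block $Y$ is selected, then the covered fraction of a bundle on $(Y_1,\dots,Y_d)$ is exactly
$$1-\prod_{i=1}^d(1-z(Y_i)).$$

*Colors.*

- **Color 1** has a bundle of mass $1/(|V|n_0)$ for each $v\in V$ and each inner element $o$. Its blocks are the $A_{v,\sigma}$ with $o\in\sigma$, together with $B_{v,1},\dots,B_{v,f-r}$.
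- **Color $(e,j)$** has, for each $v\in e$, a bundle of mass $1/D$ on $B_{v,j}$ repeated $f$ times. It also has a bundle of mass $1/D$ on each of its own $D$ padding blocks.
- **Color 2** has a bundle of mass $1/(3N)$ on $(Z_0,Z_h)$ for each $1\le h\le3N$.

The frequency is at most $f$. Every block occurs in a bundle and has at least two members, so the sets are non-empty and distinct. A set contains at most a fraction $f/M$ of any bundle. Each color has total mass at most $K+1$, because $D\ge Q$. Hence
$$b\le (K+1)fT/M\le T/(2C\chi). \tag{6}$$

*Satisfiable formulas.* We select whole blocks. If the label of $v$ lies in $I_0$, select the $k_0$ blocks $A_{v,\sigma}$ of an inner cover. If it lies in $I_j$ with $j\ge1$, select $B_{v,j}$. This covers all of color 1 and uses $s|V|k_0M'$ sets from the $A$-blocks.

In any hyperedge, at most $QK-(1-y)K(Q-1)\le D$ vertices have labels in $I_j$. So we can select padding blocks until exactly $D$ bundles of color $(e,j)$ are covered. Next select $Z_0$, which covers all of color 2. Finally, select further reserve blocks until exactly $2N+1$ blocks other than $A$-blocks are selected.

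We have selected $k$ sets and covered exactly $T$ elements of every color. Thus $\mathsf{OPT}=T$ and $\mathsf{OPT}_\#=\chi T$. By (6), the instance is $C$-light.

*Unsatisfiable formulas.* Fix any $k$ sets. For each $j$, let
$$V_j=\{v:\ 1-(1-z(B_{v,j}))^f>(1+\eta)yU\}.$$
If $V_j$ contained a hyperedge $e$, then more than $QK(1+\eta)yUT/D\ge UT$ elements of color $(e,j)$ would be covered. This contradicts the definition of $U$, so $|V_j|\le\eta|V|/f$. Therefore all but at most a fraction $\eta$ of the vertices satisfy
$$\prod_{j=1}^{f-r}(1-z(B_{v,j}))\ \ge\ c:=\big(1-(1+\eta)yU\big)_+^{\theta}.$$

Now put
$$t_v=\frac1{k_0}\sum_\sigma z(A_{v,\sigma}),\qquad \rho_v=\frac1{n_0}\sum_o\prod_{\sigma\ni o}(1-z(A_{v,\sigma})).$$
The number $\rho_v\in[0,1]$ is the expected uncovered fraction of the inner system when each $\sigma$ is chosen independently with probability $z(A_{v,\sigma})$. Jensen's inequality gives $\rho_v\ge\psi(t_v)$. The average of $t_v$ is at most $k/(|V|k_0M')\le s+\eta$. By convexity and monotonicity of $\psi$, the average of $\rho_v$ is at least $\psi(s+\eta)$. Hence
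$$1-P=\frac1{|V|}\sum_v\rho_v\prod_j(1-z(B_{v,j}))\ \ge\ c\,\psi(s+\eta)-\eta ,$$
which is (5).

If $r=0$, then $k=(2N+1)M$ and there are no $A$-blocks. At least $NM$ selected sets must then come from $Z_1,\dots,Z_{3N}$. They cover at least a third of color 2, so $U\ge1/3$. ∎

### A.3 Choosing the parameters

It suffices to show that, for unsatisfiable formulas, no selection of $k$ sets has both $P\ge\alpha$ and $U\le RP$. We can then decide 3SAT by running the algorithm for its allotted time and checking its output.

**Proof of (a).** Take $r=s=0$, so that $y=1/f$ and $\theta=1$. From (5) and $U\ge1/3$ we get
$$P\le\frac{(1+\eta)U}{f}+\eta\le\Big(\frac{1+\eta}{f}+3\eta\Big)U .$$
For $R<f$ and small $\eta$, this gives $RP<U$. ∎

For the other two parts, define $h(P)=1-P-\psi(s)(1-RyP)^\theta$. We claim that it is enough to ensure
$$\psi(s)>0,\qquad Ry<1,\qquad h(\alpha)<0. \tag{7}$$
Under (7), $h$ is convex on $[0,1]$ and $h(1)<0$, so $h$ is negative on all of $[\alpha,1]$. By uniform continuity, for small $\eta$ no $P\in[\alpha,1]$ satisfies (5) together with $U\le RP$.

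**Proof of (b).** Use the profile $(1,\,1-t)$. Here $\theta=1-1/f$ and $\kappa_f=(\theta/(1+\theta))^{1+\theta}$.

We first show that $\alpha_f>1/(1+\theta)$. Since $\theta>\ln(1+\theta)$ and $\ln(1/\theta)>1-\theta$, we have $\theta\ln(1/\theta)>(1-\theta)\ln(1+\theta)$. This rearranges to $\kappa_f<\theta/(1+\theta)^2$. The two sides are the values of $x(1-x)$ at $\alpha_f$ and at $1/(1+\theta)$. That function decreases on $[\frac12,1]$, which proves the inequality.

Now let $R_0=f\kappa_f/(\alpha(1-\alpha))$ and choose $s$ by
$$1-s=\frac{\theta}{1+\theta}\cdot\frac{1-\alpha}{\kappa_f}.$$
The first factor is below $1/2$, and the second is below $1/\alpha_f<2$. So $s\in(0,1)$. With $y=(1-s)/(f-1)$ we get
$$R_0y=\frac1{(1+\theta)\alpha}<1,\qquad (1-s)(1-R_0y\alpha)^\theta=\frac{1-\alpha}{\kappa_f}\Big(\frac{\theta}{1+\theta}\Big)^{1+\theta}=1-\alpha .$$
Thus (7) holds for every $R<R_0$. Its inequalities are strict, so they survive replacing $s$ by a nearby rational number. ∎

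**Proof of (c).** Decreasing $\alpha$ only strengthens the claim, and $\Gamma$ is continuous. So we may assume that $\alpha=\lambda_\infty(\mu)$ for a rational $\mu\in(\frac12,1)$ with $\gamma<\mu/\alpha$. Take $s=2-1/\mu\in(0,1)$. Then $\mu e^{-s}=1-\alpha$ and $\gamma(1-s)\alpha<1-\mu<\alpha$. Consequently,
$$\gamma(1-s)<1,\qquad e^{-s}\big(1-\gamma(1-s)\alpha\big)>1-\alpha .$$
Choose $\zeta>0$ so that the last inequality remains true with $e^{-s}-\zeta$ in place of $e^{-s}$. Take the profile $(r,\,e^{-t}-\zeta)$ from Lemma 4, and note that $r$ does not depend on $f$. As $f\to\infty$ with $R=\gamma f$, we have $\theta\to1$ and $Ry\to\gamma(1-s)$. So (7) holds for all sufficiently large $f$. ∎

## Appendix B. Proof of Proposition 1

In a $d$-regular graph, the expansion of a vertex set $S$ is the number of edges leaving $S$ divided by $d|S|$. The Small Set Expansion Hypothesis [14] states that for every $\eta>0$ there is a $\delta>0$ for which the following cases are NP-hard to distinguish, with $k=\delta|V|$:

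- some set of $k$ vertices has expansion at most $\eta$;
- every set of $k$ vertices has expansion at least $1-\eta$.

Gandhi and Kortsarz [10] used this hypothesis for the problem of touching few edges. We apply the same idea to stars with $f$ leaves. We may assume $k\ge2$.

A *star* is a tuple $(v;u_1,\dots,u_f)$ in which every leaf $u_i$ is a neighbor of $v$. For a set $S$ of $k$ vertices, let $g(v)$ be the fraction of neighbors of $v$ that lie in $S$. Then $\sum_vg(v)=k$. The number of stars with a leaf in $S$ is $d^fc(S)$, where
$$c(S)=\sum_v\big(1-(1-g(v))^f\big).$$

In the first case, the promised set satisfies
$$c(S)\le k+f\sum_{v\notin S}g(v)\le(1+f\eta)k.$$

In the second case, take any $S$ of size $k$, and let $S'$ consist of $k$ vertices with the largest values of $g$. A random $k$-subset of $S\cup S'$ retains each edge inside $S\cup S'$ with probability at least $1/6$. It always spans at most $\eta dk/2$ edges. So $S\cup S'$ spans at most $3\eta dk$ edges, and $\sum_{v\in S'}g(v)\le6\eta k$. It follows that $g\le6\eta$ outside $S'$, and hence $\sum_vg(v)^2\le12\eta k$. Therefore
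$$c(S)\ge fk-\binom f2\sum_vg(v)^2\ge f(1-6f\eta)k .$$

For each integer $t$ with $1\le t\le(1+f\eta)kd^f$, build an instance with one set per vertex. Every star contributes $k$ elements of color 1, which belong to the sets of its leaves. Every set also receives $t$ private elements of color 2. The frequency is at most $f$. A selection $S$ of $k$ sets has $p_1=kd^fc(S)$ and $p_2=kt$.

In the first case one of these instances is feasible, and a $(0,R)$-approximation for it has $c(S)\le R(1+f\eta)k$. Choose $\eta$ so that $R(1+f\eta)<f(1-6f\eta)$. Then no such $S$ exists in the second case. Running the algorithm for every $t$ therefore distinguishes the two cases. ∎
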